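# A Short Proof of Local Convergence for the Convex Minorant Algorithm under Interval Censoring

Claude

*Autonomous unpublished manuscript*

## Summary

Aragón and Eberly proved that the convex minorant algorithm converges locally once the interval censoring loglikelihood has been reduced to a strictly concave function with an interior maximum. We derive their theorem from one sum-of-squares identity, without nonnegative matrix theory, irreducible blocks or a quoted attraction theorem. The same identity gives local linear convergence from feasible starting points when no reductions are made, provided the iterates are truncated to $[0,1]$. For strictly concave loglikelihoods it also gives an explicit damping that converges from every feasible point of positive likelihood.

*Key words and phrases.* Convex minorant, interval censoring, Jacobi iteration, local convergence, nonparametric maximum likelihood.

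## 1 Introduction

Under interval censoring, the nonparametric maximum likelihood estimator of a distribution is usually computed by iteration. Two standard methods are the self-consistency algorithm of Turnbull (1976) and Groeneboom's convex minorant (CM) algorithm, described in Groeneboom and Wellner (1992). Aragón and Eberly (1991, Theorem 4) proved local convergence of the CM algorithm. Global convergence was established for a version with line search by Jongbloed (1998), and for a hybrid of the two methods by Wellner and Zhan (1997).

The estimation problem is as follows. Let $t_1<\cdots<t_r$ be the finite endpoints of the observed intervals, and put $t_0=-\infty$, $t_{r+1}=\infty$. For $j<i$, let $c_{ij}=c_{ji}\ge0$ count the observations of $(t_j,t_i]$, and set $c_{ii}=0$. With $x_i=F(t_i)$, one maximizes

$$
\psi(x)=\sum_{0\le j<i\le r+1}c_{ij}\ln(x_i-x_j),\qquad x_0=0,\quad x_{r+1}=1, \tag{1}
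$$

over $R=\{x\in\mathbb R^r:0\le x_1\le\cdots\le x_r\le1\}$. Terms with $c_{ij}=0$ are omitted. The coefficients $a_i$ and $b_i$ of Aragón and Eberly are $c_{i0}$ and $c_{r+1,i}$.

Call $i$ and $j$ *linked* if $c_{ij}>0$. We assume throughout that each of $1,\dots,r$ is linked to some index. Let $\Omega\subset\mathbb R^r$ be the open convex set on which all the logarithms have positive arguments. It contains the interior of $R$. Since $e^\psi$ extends continuously to $R$ and vanishes on $R\setminus\Omega$, there is a maximizer $x^*\in R\cap\Omega$.

Aragón and Eberly first reduce $\psi$ to a strictly concave function with an interior maximum. Their theorem says that the Jacobi matrix $H(x)$ of $\psi''(x)$ then has spectral radius below one at every interior point, and that the algorithm converges locally. Their proof combines a Perron–Frobenius row sum bound, a decomposition into irreducible blocks, Taussky's invertibility theorem, and an attraction theorem from Ortega and Rheinboldt (1970).

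The treatments of the Jacobi method by Bagnara (1995) and Kohaupt (2002) also use irreducibility. The shortest alternative we know is to quote two results. One is the criterion that the Jacobi method for a symmetric matrix $A$ with diagonal $D$ converges when $A$ and $2D-A$ are positive definite (Young, 1971). The other is Ostrowski's theorem, which constructs a contracting norm from a bound on the spectral radius.

We need none of these results, because identity (4) below shows directly that $H$ is a contraction in the norm the algorithm already uses. The ingredients are classical. The cases $u=\pm v$ of (4) are the Laplacian and signless Laplacian forms behind the criterion just mentioned, and (4) itself is the Laplacian form of a bipartite double cover. The linearization is Ostrowski's, applied to a projected step. Our contribution is to keep the two vectors in (4) independent and take their coordinatewise maximum and minimum. This settles the strict inequality in two sentences, and it continues to work on the boundary of $R$.

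Section 2 recalls the algorithm, and section 3 isolates the one property of the reductions that we use. Section 4 proves the theorem (Lemma 1 and Theorem 2) and then removes the reductions. Section 5, which is not needed for the main result, treats damping.

## 2 Convex Minorant Algorithm

Direction vectors $u,v,s,p\in\mathbb R^r$ are always extended by zero at the indices $0$ and $r+1$. For $x\in\Omega$, let $w_{ij}=c_{ij}/(x_i-x_j)^2$ if $i$ and $j$ are linked, and $w_{ij}=0$ otherwise. Define

$$
d_i=\sum_{j=0}^{r+1}w_{ij}>0,\qquad D(x)=\operatorname{Diag}(d_1,\dots,d_r),\qquad W(x)=[w_{ij}]_{i,j=1}^r .
$$

Differentiating (1) gives $\psi''=W-D$. In the notation of Aragón and Eberly, $B=\operatorname{Diag}(\psi_{ii})=-D$ and $C=B-\psi''=-W$, so

$$
H(x)=B^{-1}C=D^{-1}W .
$$

We use the inner product $\langle u,v\rangle_x=\sum_i d_iu_iv_i$, and write $\|\cdot\|_x$ for both its norm and the induced matrix norm. Since $W$ is symmetric, $H(x)$ is self-adjoint for this inner product. Its spectral radius is therefore $\rho(H(x))=\|H(x)\|_x$.

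One step of the algorithm forms the Newton–Jacobi point $z=x+D^{-1}\psi'(x)$ and the diagram

$$
P_i=\Big(\sum_{j=1}^{i}d_j,\ \sum_{j=1}^{i}d_jz_j\Big),\qquad i=0,\dots,r. \tag{2}
$$

Let $y_1\le\cdots\le y_r$ be the slopes of its greatest convex minorant. The next iterate is $T(x)=\bar y$, where $\bar y_i$ is $y_i$ truncated to $[0,1]$. The truncation appears in the program of Aragón and Eberly but not in their formulas. Theorem 2 covers both versions.

It is classical that $T(x)$ is the weighted projection of $z$ on $R$ (Barlow et al., 1972; Jongbloed, 1998). That is,

$$
\psi'(x)\cdot(\xi-T(x))\le\langle T(x)-x,\ \xi-T(x)\rangle_x\qquad\text{for all }\xi\in R. \tag{3}
$$

To check this, let $e_i\ge0$ be the height of $P_i$ above the minorant. Then $e_i-e_{i-1}=d_i(z_i-y_i)$. Also $e_0=e_r=0$, and $e_i=0$ whenever $y_i<y_{i+1}$. Summation by parts gives

$$
\langle z-y,\xi-\bar y\rangle_x=-\sum_{i=1}^{r-1}e_i(\xi_{i+1}-\xi_i)\le0 .
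$$

Each term of $\langle y-\bar y,\xi-\bar y\rangle_x$ is also nonpositive, and adding the two inequalities gives (3).

## 3 Reductions

Call a direction $s$ *flat* if $s_i=s_j$ whenever $i$ and $j$ are linked, and call $\psi$ *reduced* if the only flat direction is zero. The function $\psi$ is constant along a flat direction, while along any other direction some term of (1) is strictly concave. So $\psi$ is reduced exactly when it is strictly concave.

The primary reductions of Aragón and Eberly already ensure this. If an index $i\in\{1,\dots,r\}$ is linked to no smaller index, then $\psi_i<0$ on $\Omega$. Every maximizer then has $x_i^*=x_{i-1}^*$, and the two variables can be merged. When no such index remains, a flat direction vanishes by induction from $s_0=0$. Their hypothesis $\psi'(x^*)=0$ likewise excludes such an index.

**EXAMPLE 1.** For $\psi(x)=\ln x_1+\ln(x_3-x_2)+\ln(1-x_4)$, the direction $(0,1,1,0)$ is flat. It is fixed by $H(x)$, and $\rho(H(x))=1$ for every $x$. Merging $x_2$ with $x_1$ and $x_4$ with $x_3$ gives a reduced function of two variables.

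## 4 Convergence

**Lemma 1** *If $\psi$ is reduced, then $\|H(x)\|_x<1$ for every $x\in\Omega$.*

**Proof.** Expanding the squares shows that, for all directions $u$ and $v$,

$$
\|u\|_x^2+\|v\|_x^2-2\langle u,H(x)v\rangle_x=\sum_{i,j=0}^{r+1}w_{ij}(u_i-v_j)^2 . \tag{4}
$$

If the sum vanishes, then $u_i=v_j$ and $v_i=u_j$ whenever $i$ and $j$ are linked. The coordinatewise maximum and minimum of $u$ and $v$ are then flat, so $u=v=0$.

Hence $\langle u,H(x)v\rangle_x<1$ for all unit vectors $u,v$. The largest of these values is attained, and it equals $\|H(x)\|_x$. □

The next result contains Theorem 4 of Aragón and Eberly, who assume in addition that $x^*$ is interior and that $c_{10},c_{r+1,r}>0$. A subscript $*$ denotes evaluation at $x^*$.

**Theorem 2** *Let $\psi$ be reduced. Then $\rho(H(x))<1$ for every $x\in\Omega$. If $\rho(H_*)<q<1$ and $x^{(0)}$ is sufficiently close to $x^*$, the iterates $x^{(k+1)}=T(x^{(k)})$ are well defined and*

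$$
\|x^{(k)}-x^*\|_*\le q^k\,\|x^{(0)}-x^*\|_*\qquad(k\ge0). \tag{5}
$$

*When $c_{10}>0$ and $c_{r+1,r}>0$, the same holds without truncation.*

**Proof.** The first assertion is Lemma 1. For the second, put $u=T(x)-x^*$ and $v=x-x^*$. Taking $\xi=x^*$ in (3) gives $\|u\|_x^2\le\langle u,v\rangle_x+\psi'(x)\cdot u$. Since $x^*$ maximizes $\psi$ over $R$, we also have $\psi'(x^*)\cdot u\le0$. Therefore

$$
\|u\|_x^2\le u\cdot\big[D(x)v+\psi'(x)-\psi'(x^*)\big].
$$

As $x\to x^*$, we have $D(x)\to D_*$, and the bracket equals $[D_*+\psi''(x^*)]v+o(\|v\|_*)=D_*H_*v+o(\|v\|_*)$. Thus

$$
(1+o(1))\,\|u\|_*^2\le\langle u,H_*v\rangle_*+o(1)\,\|u\|_*\|v\|_* . \tag{6}
$$

Since $\|H_*\|_*<q$, it follows that $\|T(x)-x^*\|_*\le q\|x-x^*\|_*$ on a small $\|\cdot\|_*$-ball about $x^*$ contained in $\Omega$. So $T$ maps this ball into itself, and (5) follows.

If $c_{10},c_{r+1,r}>0$, then $x^*\in(0,1)^r$ and the ball can be chosen inside $(0,1)^r$. No iterate then has a coordinate equal to $0$ or $1$, so truncation never occurs. □

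This completes the proof of the main theorem. It allows ties among the coordinates of $x^*$, such as the tie $x_2^*=x_3^*$ in Example 3 of Aragón and Eberly, and it needs no secondary reductions.

For local convergence, the primary reductions can be dropped as well. Example 1 shows that the spectral radius may then equal one. However, (6) involves only feasible directions.

**Theorem 3** *Let $\psi$ be as in (1), reduced or not. Then the maximizer $x^*$ is unique, and there is $q<1$ such that the truncated iteration is well defined and satisfies (5) for every $x^{(0)}\in R$ sufficiently close to $x^*$.*

**Proof.** Uniqueness is known (Groeneboom and Wellner, 1992), and the argument is brief. Two maximizers $x\ne\xi$ must differ by a flat direction, because the logarithm is strictly concave. Let $i$ be the first index at which they differ, say with $x_i>\xi_i$. By flatness, $i$ is linked to no smaller index, so $x_i=x_{i-1}$ by section 3. This contradicts $x_i>\xi_i\ge\xi_{i-1}=x_{i-1}$.

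Now consider the cone of feasible directions,

$$
K=\{s:\ s_i\le s_{i+1}\text{ whenever }x_i^*=x_{i+1}^*,\ 0\le i\le r\}.
$$

It is closed, contains $R-x^*$, and is preserved by coordinatewise maxima and minima. It contains no flat $s\ne0$, since $x^*+\varepsilon s$ would be another maximizer for small $\varepsilon>0$.

The proof of Lemma 1 therefore applies within $K$. It gives $\theta\in[0,1)$ such that $\langle u,H_*v\rangle_*\le\theta\|u\|_*\|v\|_*$ for all $u,v\in K$. The derivation of (6) did not require $\psi$ to be reduced, and for $x\in R$ both vectors in (6) lie in $K$. Hence (5) holds for any $q\in(\theta,1)$. □

## 5 Damped Convex Minorant Algorithm

Aragón and Eberly also propose steplengths $\alpha_k\to1$ to obtain global convergence. We do not analyze their step-halving rule. Instead, (4) justifies an explicit step, modelled on the damped Newton step of Nesterov and Nemirovskii (1994). For $x\in R\cap\Omega$, put

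$$
p=T(x)-x,\qquad \tau_{ij}=\frac{p_i-p_j}{x_i-x_j}\quad(i,j\text{ linked}),\qquad \alpha=\frac1{1+\max|\tau_{ij}|}, \tag{7}
$$

and take $x+\alpha p$ as the next iterate.

**Theorem 4** *If $\psi$ is reduced, iteration (7) converges to $x^*$ from every $x^{(0)}\in R\cap\Omega$, and $\alpha_k\to1$.*

**Proof.** The new point lies in $R$ by convexity, and in $\Omega$ because $1+\alpha\tau_{ij}\ge\alpha>0$. For $\sigma\ge\alpha-1$, Taylor's formula in integral form gives

$$
\ln(1+\sigma)=\sigma-\int_0^\sigma\frac{t\,dt}{1+t}\ge\sigma-\frac{\sigma^2}{2\alpha}.
$$

Next, $\psi'(x)\cdot p\ge\|p\|_x^2$ by (3) with $\xi=x$. By (4) with $u=v=p$, we have $\sum_{j<i}c_{ij}\tau_{ij}^2=\|p\|_x^2-\langle p,H(x)p\rangle_x$. Therefore

$$
\begin{aligned}
\psi(x+\alpha p)-\psi(x)&=\sum_{j<i}c_{ij}\ln(1+\alpha\tau_{ij})\\
&\ge\alpha\,\psi'(x)\cdot p-\frac\alpha2\sum_{j<i}c_{ij}\tau_{ij}^2\ \ge\ \frac\alpha2\big(1-\|H(x)\|_x\big)\|p\|_x^2 .
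\end{aligned}
$$

By Lemma 1, the iterates stay in the compact set $L=\{x\in R:\psi(x)\ge\psi(x^{(0)})\}\subset\Omega$. On $L$, the quantities $p$, $\psi'$ and $D$ are bounded, while $\alpha$, $d_i$ and $1-\|H(x)\|_x$ are bounded away from zero. The increments of $\psi$ tend to zero, so $p^{(k)}\to0$ and $\alpha_k\to1$. Finally, concavity and (3) give

$$
\psi(x^*)-\psi(x)\le\psi'(x)\cdot(x^*-x)\le\psi'(x)\cdot p+\langle p,\,x^*-T(x)\rangle_x ,
$$

and the right side tends to zero along the iterates. Every limit point is thus a maximizer, and so equals $x^*$. □

Under their hypothesis $\psi'(x^*)=0$, Theorem 4 also holds for the unprojected direction $p=-B^{-1}\psi'(x)$ used by Aragón and Eberly, from any $x^{(0)}\in\Omega$. In that case each of $1,\dots,r$ is linked to both a smaller and a larger index, so $\Omega\subset(0,1)^r$ and the upper level sets of $\psi$ in $\Omega$ are compact. The proof applies with $\Omega$ in place of $R$ and $z$ in place of $T(x)$, for which (3) is an equality.
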